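# Adaptive estimation for spatially varying coefficient models with finite-sample dominance in fitted values

Claude

*Autonomous unpublished manuscript*

**Abstract:** An estimator that adapts to an unknown error distribution improves on least squares asymptotically, but it can be worse at a given sample size. For spatially varying coefficient models we construct an estimator whose fitted values never have larger expected squared error than those of local linear geographically weighted regression (LL) with the same fixed bandwidth. This holds for every sample size, design and regression function, and for all independent centred errors whose variances differ by at most a prescribed factor. The estimator is also adaptive. For regular random designs on a square, suitable bandwidths, smooth coefficients and i.i.d. errors with finite variance, its averaged coefficient risk is asymptotically that of LL with the error variance replaced by the inverse Fisher information. No error density is assumed. For ordinary geographically weighted regression (GWR) the same results hold under equal variances, and this restriction cannot be dropped. For finite-dimensional coefficient surfaces with leverages at most $n^{-1/2-\gamma}$ and large $n$, an adaptive estimator can dominate least squares under all i.i.d. finite-variance errors if and only if there are at least three parameters besides the intercept.

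**Keywords:** adaptive estimation; admissibility; Fisher information; geographically weighted regression; spatially varying coefficient models

**Mathematics Subject Classification:** 62G05, 62G08, 62C15

## 1. Introduction

A regression relationship observed over a region often differs from place to place. Let $u_i\in D=[0,1]^2$ be the position of the $i$th observation, and let $x_i\in\mathbb R^p$ be its covariate vector, with $x_{i1}=1$. The spatially varying coefficient model is

$$y_i=\mu_i+\varepsilon_i,\qquad \mu_i=x_i^\top\beta(u_i),\qquad i=1,\dots,n. \tag{1.1}$$

The standard estimators of $\beta$ are GWR [1] and its local linear version LL [2]. Both use local least squares, so their variance is proportional to the error variance $\sigma^2$. If the error law were known, local likelihood would replace $\sigma^2$ by $1/\mathcal I$, where $\mathcal I$ is the Fisher information.

Adaptive estimation seeks this gain without knowing the law. The idea is due to Stein [3] and was carried out for linear models by Bickel [4]. Linton and Xiao [5] treated kernel regression, and Chen et al. [6] treated varying coefficient models. Liu and Cui [7] proposed an adaptive estimator for (1.1). Recently, Young et al. [8] introduced the outrigger estimator, which allows the error law to depend on the covariates and whose worst-case local risk is asymptotically no larger than that of local polynomials.

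These guarantees are asymptotic, and the loss in finite samples can be large. In Table 1 of [7], with normal errors and $n=400$, the root average squared error is 0.790 for the adaptive estimator and 0.561 for LL. A user who does not know the error law therefore cannot tell whether adapting will help. We ask whether an estimator can attain the Fisher information bound for every error law and also have exact risk no larger than that of the least squares method it replaces.

Exact comparisons belong to a different literature. For normal errors, Stein [9] and James and Stein [10] improved on least squares in three or more dimensions. Cohen [11] characterized the admissible linear estimators and showed how to improve a nonsymmetric one; see [12] for the relevance to smoothers. Shrinkage under nonnormal errors is studied in [13, 14]. These procedures do not attain the Fisher information bound. We know of no earlier estimator that has both properties.

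We answer the question for the expected squared error of the fitted values. Our estimator is never worse than LL with a fixed bandwidth, for any regression function and any independent centred errors with variance ratio below a prescribed bound (Theorem 2.1). Under regular designs, smooth coefficients and i.i.d. errors with finite variance, it is adaptive for the coefficient surfaces themselves (Theorem 2.2).

The mechanism is spatial. Near the boundary, LL gives some observations a negative weight while the reverse weight is positive. This asymmetry wastes variance, which can be recovered without increasing the bias. With bandwidth $h$, the boundary of a planar region contains of order $1/h$ windows. The variance recovered there is far more than a cross-fitted adaptive correction can lose.

Section 2 gives the method and the main results. Section 3 shows that two of their restrictions are necessary. Section 4 treats finite-dimensional coefficient surfaces, and Section 5 concludes. The regularity conditions and all proofs are in Appendix A.

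## 2. Adaptive kernel estimation with exact risk control

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Functions of one variable act on vectors coordinatewise.

Fix a kernel $K$ and a bandwidth $h$ that does not depend on the responses. Put $z_j(u)=(1,(u_j-u)^\top/h)^\top\otimes x_j$ for LL and $z_j(u)=x_j$ for GWR. The baseline estimator is $\hat\beta^0(u)=\sum_j g_j(u)y_j$, where

$$g_j(u)=(I_p,0)\,G(u)^{-1}z_j(u)K\Big(\frac{u_j-u}{h}\Big),\qquad G(u)=\sum_j z_j(u)z_j(u)^\top K\Big(\frac{u_j-u}{h}\Big).$$

Moore–Penrose inverses are used when necessary. The baseline fitted values are $Sy$, with $S_{ij}=x_i^\top g_j(u_i)$.

For an arbitrary law $F$, the Fisher information is

$$\mathcal I=\sup_{\psi\in C_c^1}\int(2\psi'-\psi^2)\,dF\in(0,\infty]. \tag{2.1}$$

It is finite if and only if $F$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$, and it then equals this integral [15, Chapter 4]. Put $\xi=-f'/(\mathcal If)$ if $\mathcal I<\infty$, and $\xi=0$ otherwise. Our benchmark is

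$$\beta^*(u)=\sum_j g_j(u)\{\mu_j+\xi(\varepsilon_j)\}.$$

For regular $F$, this is the usual first-order form of local likelihood with $F$ known. It has the bias of $\hat\beta^0$, and its variance has $1/\mathcal I$ in place of $\sigma^2$.

Fix a sequence $\psi_1=0,\psi_2,\dots$ in $C_c^2(\mathbb R)$ that is dense in $C_c^1(\mathbb R)$ for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$. Let $\Psi_n$ consist of those of its first $n$ members for which $|\psi|$, $|\psi'|$ and $|\psi''|$ are at most $\log n$.

Let $J=\lceil\log n\rceil+2$. Assign the observations independently and uniformly to folds $T_1,\dots,T_J$, independently of the data. Choose a bound $\Lambda\ge1$ for the ratio of the error variances.

**Step 1 (variance reserve).** With $W$ ranging over diagonal matrices with diagonal entries in $[1,\Lambda]$, let $U$ attain

$$\Delta=\max_{\|U\|\le1}\ \min_W\ 2\operatorname{tr}\{(U-I)(I-S)W\}\ \ge0. \tag{2.2}$$

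Put $\kappa=\min(1,2J\Lambda/\Delta)$ and $\tilde S=(1-\kappa)S+\kappa\{I-U(I-S)\}$.

**Step 2 (score).** Compute LL from $T_1$ alone, with the responses clipped to $[-h\sqrt n,h\sqrt n]$. Let $r_j$, $j\notin T_1$, be the residuals from this fit. Let $\hat\psi\in\Psi_n$ maximize the average of $2\psi'(r_j)-\psi(r_j)^2$ over $T_2$, and let $\hat A$ be the average of $\hat\psi'(r_j)$ over $T_2$. Put

$$\hat\varphi(t)=t-\hat\psi(t)/\hat A-\hat c,$$

where $\hat c$ makes the average of $\hat\varphi(r_j)$ over $T_2$ zero.

**Step 3 (correction).** Obtain $S^\circ$ from $S$ by setting to zero the rows and columns in $T_1\cup T_2$ and all entries whose two indices lie in the same fold. Put $v=-S^\circ\hat\varphi(r)$. If $\Delta<2J\Lambda$, $T_2$ is empty or $\hat A\le0$, put $v=0$ instead.

**Step 4 (step lengths).** Let $v^{(l)}$ equal $v$ on $T_l$ and zero elsewhere. Let $t_l\in[0,1]$ minimize $|y-\tilde Sy-tv^{(l)}|$, and put

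$$\hat\mu=\tilde Sy+\sum_l t_lv^{(l)}.$$

**Step 5 (coefficients).** Divide $D$ into square cells of side $\ell=1/\lceil J/h\rceil$. Put $a=\hat\mu-Sy$. In each cell $\mathcal C$, let $b_{\mathcal C}$ be the least squares coefficient of $a_i$ on $x_i$. For $u_i\in\mathcal C$, put

$$\hat\beta_i=\hat\beta^0(u_i)+b_{\mathcal C}+x_i\,(a_i-x_i^\top b_{\mathcal C})/|x_i|^2 .$$

Then $x_i^\top\hat\beta_i=\hat\mu_i$.

Step 1 extends Cohen's improvement [11] to unknown unequal variances. Step 2 is score matching [16], Step 3 uses cross-fitting [17], and Step 4 is a form of stacking [18].

Conditions 1)–4) of the Appendix require a radial kernel with exponential tails, a regular random design and $n^{-2/5}\le h\le n^{-1/8}$. They also require $\Lambda\le h^{-1/3}$ for LL and $\Lambda=1$ for GWR. All expectations in this section are conditional on the design and the folds.

**Proposition 2.1.** *Under conditions 1)–4), there are a constant $c>0$ and events $\mathcal D_n$, determined by the design and the folds, such that $P(\mathcal D_n)\to1$ and $\Delta\ge c/(\Lambda h)$ on $\mathcal D_n$.*

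**Theorem 2.1.** *Let $n$, the design, the folds and $\mu\in\mathbb R^n$ be arbitrary. Let the errors be independent with mean zero and variances $\sigma_i^2\in(0,\infty)$, where $\max_i\sigma_i^2\le\Lambda\min_i\sigma_i^2$. Then*

$$E\sum_{i=1}^n(x_i^\top\hat\beta_i-\mu_i)^2\le E\sum_{i=1}^n\{x_i^\top\hat\beta^0(u_i)-\mu_i\}^2-\min(\Delta,J\Lambda)\min_i\sigma_i^2 .$$

The theorem needs no smoothness, and the shape of the error law may change arbitrarily with position and covariates. Under conditions 1)–4), the improvement is strict on $\mathcal D_n$, simultaneously for all these means and error laws.

For the asymptotic statement, put

$$B_n=\sum_i|E\hat\beta^0(u_i)-\beta(u_i)|^2,\qquad V_n=\sum_{i,j}|g_j(u_i)|^2 .$$

With i.i.d. errors, the coefficient risk of the baseline is $B_n+\sigma^2V_n$.

**Theorem 2.2.** *Assume conditions 1)–4). Let $\beta$ be twice continuously differentiable. Let the errors be i.i.d. and independent of the design, with any fixed law of mean zero and variance $\sigma^2\in(0,\infty)$. Then, uniformly on $\mathcal D_n$,*

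$$E\sum_{i=1}^n|\hat\beta_i-\beta^*(u_i)|^2=o(B_n+V_n).$$

*Consequently, with $1/\infty=0$,*

$$E\sum_{i=1}^n|\hat\beta_i-\beta(u_i)|^2=B_n+\frac{V_n}{\mathcal I}+o(B_n+V_n).$$

For LL we have $B_n=O(nh^4)$ and $V_n\asymp h^{-2}$. The usual bandwidth $h\asymp n^{-1/6}$ is therefore covered, with remainder $o(V_n)$. The theorem includes the varying intercept and allows asymmetric errors. Unlike [7], it assumes no error density or derivatives of one.

## 3. Limits of exact dominance

LL tolerates unequal variances in Section 2, while GWR does not. The following weighted form of a case of Cohen's theorem [11] shows that the difference is real.

**Proposition 3.1.** *Suppose that $SW$ is symmetric for a positive diagonal matrix $W$, that the eigenvalues of $S$ lie in $[0,1]$, and that $1$ is a simple eigenvalue. Let $y\sim N(\mu,W)$. If $E|\delta(y)-\mu|^2\le E|Sy-\mu|^2$ for all $\mu$, then $\delta(y)=Sy$ almost everywhere.*

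Take GWR with $p=1$ and the Gaussian kernel. Then $S=W\mathbf K$, where $\mathbf K$ is the positive semidefinite kernel matrix and $W^{-1}$ holds its row sums. Since $S$ is a stochastic matrix with positive entries, the proposition applies. On $\mathcal D_n$ the diagonal entries of $W$ have bounded ratio. Hence, once $\Lambda$ exceeds a constant, an estimator that is never worse than this GWR has the same risk as GWR at every error density, and cannot be adaptive.

The exact comparison must also be made on the fitted values.

**Proposition 3.2.** *Let the positions be distinct and the errors independent standard normal. Suppose that $E\sum_i|\tilde\beta_i-\beta(u_i)|^2\le E\sum_i|\hat\beta^0(u_i)-\beta(u_i)|^2$ for every smooth $\beta$, conditionally on the design. Then each $\tilde\beta_i-\hat\beta^0(u_i)$ is almost everywhere a multiple of $x_i$.*

Such an estimator gains nothing in the other $p-1$ directions.

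## 4. Finite-dimensional coefficient surfaces

Suppose that the surfaces lie in a known finite-dimensional space that contains constant intercepts. Examples are splines [19] and functions constant on given clusters. After orthonormalization,

$$y=\alpha\mathbf 1+X\theta+\varepsilon,\qquad X^\top X=I_k,\qquad X^\top\mathbf 1=0 .$$

The least squares estimator $Z=X^\top y$ has risk $k\sigma^2$. Its hat matrix $P=\mathbf 1\mathbf 1^\top/n+XX^\top$ is an orthogonal projection, so Step 1 gives no reserve. The outcome now depends on $k$, which may grow with $n$.

**Theorem 4.1.** *Fix $\gamma\in(0,1/2)$ and suppose that $\max_iP_{ii}\le n^{-1/2-\gamma}$. Let the errors be i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. If $k\ge3$, there is an estimator $\hat\theta$, not depending on the error law, with the following properties.*

*(a) For $n\ge n_0(\gamma)$, $E|\hat\theta-\theta|^2<k\sigma^2$ for all $\alpha$, all $\theta$ and all such error laws.*

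*(b) For every fixed error law and every sequence with $|\theta|\le n$, $\ \limsup_n E|\hat\theta-\theta|^2/k\le1/\mathcal I$.*

*If $k\le2$, every estimator with risk at most $k$ for all $\alpha,\theta$ under standard normal errors equals $Z$ almost everywhere, and so is not adaptive.*

Bounded regression functions satisfy $|\theta|=O(\sqrt n)$ and are covered by (b).

The estimator is defined as follows. Put $r=(I-P)y$, $\hat s=|r|/\sqrt n$ and $L=\log n$. If $r=0$, put $\hat\theta=Z$. Otherwise, for $\psi\in\Psi_n$, put

$$\theta_\psi=Z+\hat sX^\top\psi(r/\hat s).$$

For $z\in\mathbb R^n$, let $A_\psi(z)$ be the average of $\psi'(z_i)$. Let $V_\psi(z)$ be the empirical variance, with divisor $n$, of $\{1-A_\psi(z)\}z_i+\psi(z_i)$. Using exponential weights as in [20], let $\hat\theta_A$ be the weighted average of $Z$ and the $\theta_\psi$, with respective weights proportional to

$$1\qquad\text{and}\qquad \hat\omega\exp\big[L^3\{1-L^{-1}-V_\psi(r/\hat s)\}\big],\qquad \hat\omega=\frac{|r|^2}{|r|^2+|Z|^2}. \tag{4.1}$$

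Next choose $d_1,\dots,d_n$ so that $M=(I-P)\operatorname{diag}(d)(I-P)$ has unit diagonal. These are the linear equations of quadratic unbiased variance estimation [21]. With $a=y^\top My$, put

$$\hat\theta_S=Z-\frac{k-2}{n-1}\,\frac{aZ}{a+|Z|^2},\qquad \hat\theta=\Big(1-\frac1n\Big)\hat\theta_A+\frac1n\hat\theta_S .$$

The James–Stein-type term serves only to pay for adaptation.

## 5. Concluding remarks

Under the stated conditions, adapting to the error distribution is compatible with an exact risk guarantee. For LL, and for GWR with equal variances, the boundary of the region supplies the necessary reserve. For low-leverage least squares, the Stein effect supplies it.

The exact guarantee of Section 2 concerns fitted values and a bandwidth chosen without the responses. The efficiency statement is averaged over the sample positions and, unlike [8], assumes a common error law. Step 1 is a semidefinite program of order $n$. We have not evaluated the constants or run simulations, and the sample size at which the correction becomes active may be large. The condition $\Delta\ge2J\Lambda$ can be checked from the design before any response is seen.

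## A. Appendix

The regularity conditions are as follows.

1) $K\ge0$ is radial and $K(0)>0$. Moreover $K(t)\le Ce^{-|t|}$, and $|K(t)-K(t')|\le C|t-t'|e^{-|t|}$ for $|t-t'|\le1$. The Gaussian, Epanechnikov and bisquare kernels qualify.
2) The pairs $(u_i,x_i)$ are i.i.d. The positions have a continuous positive density $q$ on $D$. The covariates are bounded, and $\Gamma(u)=E(x_ix_i^\top\mid u_i=u)$ is continuous and positive definite.
3) The bandwidth is deterministic and $n^{-2/5}\le h\le n^{-1/8}$.
4) $1\le\Lambda\le h^{-1/3}$ for LL, and $\Lambda=1$ for GWR.

Positive constants $c,C$ may change from line to line. The symbol $\tilde O(a)$ denotes a quantity bounded by $Ca(\log n)^C$. Put $m=nh^2\ge n^{1/5}$.

**The design events.** Let $N(u)=\int_{(D-u)/h}(1,t^\top)^\top(1,t^\top)K(t)\,dt$ for LL, and let $N(u)$ be the top-left entry of this matrix for GWR. The region of integration contains a quarter disc of fixed radius on which $K\ge c$, so $N(u)\succeq cI$. Let $\mathcal D_n$ be the event on which the following hold.

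(D1) $G(u)/m=q(u)N(u)\otimes\Gamma(u)+o(1)$ uniformly in $u$, for a suitable deterministic $o(1)$. The same holds for the LL matrix built from $T_1$, with $m/J$ in place of $m$.

(D2) Every cell contains between $cn\ell^2/J$ and $Cn\ell^2/J$ points of every fold, and the sum of $x_ix_i^\top$ over the cell is at least $cn\ell^2I$.

We have $P(\mathcal D_n)\to1$. For (D1), the expectations converge uniformly by continuity. The summands are bounded, have variance $O(h^2)$ and are $C/h$-Lipschitz in $u$, so Bernstein's inequality on a grid of mesh $n^{-2}$ applies. For (D2), use Bernstein's inequality and a union bound, noting that $n\ell^2/J$ exceeds a positive power of $n$. We take $\mathcal D_n$ empty for finitely many small $n$.

On $\mathcal D_n$, (D1) and (D2) give

$$|g_j(u)|\le \frac Cm e^{-|u_j-u|/(2h)},\qquad \sum_{j\in T_l}e^{-|u_j-u|/(4h)}\le \frac{Cm}{J}. \tag{A.1}$$

For $|u-u'|\le h$, condition 1) gives $\|G(u)-G(u')\|\le Cm|u-u'|/h$. Hence $|g_j(u)-g_j(u')|$ satisfies the first bound in (A.1) with the extra factor $|u-u'|/h$.

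By (A.1), the absolute row and column sums of $S$ are bounded, and

$$\|S\|,\|S^\circ\|\le C,\qquad \sum_{j\in T_l}(S_{ij}^2+S_{ji}^2)\le\frac{C}{mJ},\qquad V_n\asymp h^{-2}. \tag{A.2}$$

For the lower bound on $V_n$, use $\sum_jg_j(u)x_j^\top=I_p$. By (A.1), the points farther than a large multiple of $h$ from $u$ contribute at most $1/2$ in norm. There are $O(m)$ other points, so $\sum_j|g_j(u)|^2\ge c/m$ by Cauchy–Schwarz.

**Proof of Proposition 2.1:** The objective in (2.2) is bilinear on compact convex sets. By the minimax theorem,

$$\Delta=\min_W2(\|H\|_*-\operatorname{tr}H),\qquad H=(I-S)W .$$

Write $H=OR$ with $O$ orthogonal and $R\succeq0$. Then

$$2(\|H\|_*-\operatorname{tr}H)=\|(I-O)R^{1/2}\|_F^2\ge\frac{\|R-H\|_F^2}{\|H\|}\ge\frac{\|H-H^\top\|_F^2}{4\|H\|}.$$

Since $\|H\|\le C\Lambda$, it suffices to prove that, for all $w\in[1,\Lambda]^n$,

$$\sum_{i,j}(S_{ij}w_j-S_{ji}w_i)^2\ge c/h. \tag{A.3}$$

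Fix a boundary point $u^\circ=(0,s)$ with $s\in[1/3,2/3]$. Put $a_i=u_{i1}/h$ and $\nu_l(a)=\int_{t_1\ge-a}t_1^lK(t)\,dt$. For $u_i,u_j$ within a fixed multiple of $h$ from $u^\circ$, (D1) and the symmetry of $K$ give, uniformly,

$$m\,q(u^\circ)S_{ij}=L_{a_i}(a_j-a_i)\,K\Big(\frac{u_j-u_i}h\Big)\,x_i^\top\Gamma(u^\circ)^{-1}x_j+o(1). \tag{A.4}$$

Here $L_a=1/\nu_0(a)$ for GWR, and for LL

$$L_a(t_1)=\frac{\nu_2(a)-\nu_1(a)t_1}{\nu_0(a)\nu_2(a)-\nu_1(a)^2}.$$

Consider LL. Since $\nu_1(a)\ge0$, we have $L_a(t_1)>0$ for $t_1\le0$. Also $\int_{t_1\ge0}t_1L_0(t_1)K(t)\,dt=0$, and $L_0$ has at most one zero. So there is a point $t^*$ with $t_1^*>0$, $K(t^*)>0$ and $L_0(t_1^*)<0$.

Let $E_1$ and $E_2$ index the points within $\rho h$ of $u^\circ$ and of $u^\circ+ht^*$, respectively. For a small fixed $\rho$ and all $i\in E_1$, $j\in E_2$, continuity gives

$$L_{a_i}(a_j-a_i)\le-c,\qquad L_{a_j}(a_i-a_j)\ge c,\qquad K((u_j-u_i)/h)\ge c .$$

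By (D2), both index sets have $O(m)$ elements, and their Gram matrices $\Sigma_1,\Sigma_2$ are at least $cmI$. With $\Gamma=\Gamma(u^\circ)$,

$$\sum_{i\in E_1,\,j\in E_2}(x_i^\top\Gamma^{-1}x_j)^2=\operatorname{tr}(\Gamma^{-1}\Sigma_1\Gamma^{-1}\Sigma_2)\ge cm^2 .$$

The summands are bounded, so at least $cm^2$ of them exceed a positive constant. For these pairs, (A.4) shows that $S_{ij}$ and $S_{ji}$ have opposite signs and magnitude at least $c/m$. Together they contribute at least $c$ to (A.3), whatever $w$ is. There are at least $c/h$ choices of $u^\circ$ with disjoint sets $E_1$, which proves (A.3).

For GWR we have $w=\mathbf 1$. Take any $t^*$ with $t_1^*>0$ and $K(t^*)>0$. Then $\nu_0(t_1^*)>\nu_0(0)$, so the same pairs satisfy $|S_{ij}-S_{ji}|\ge c/m$, and the count is unchanged. ∎

**Proof of Theorem 2.1:** Put $A=I-S$, $S_U=I-UA$, $\underline\sigma^2=\min_i\sigma_i^2$ and $R_0=E|Sy-\mu|^2$. Since $\|U\|\le1$, the bias of $S_Uy$ has norm $|UA\mu|\le|A\mu|$. For the $j$th coordinate vector $\mathbf e_j$,

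$$|S_U\mathbf e_j|^2=1-2(UA)_{jj}+|UA\mathbf e_j|^2\le|S\mathbf e_j|^2-2\{(U-I)A\}_{jj}.$$

Multiply by $\sigma_j^2$, sum, and use (2.2) with $W=\operatorname{diag}(\sigma_j^2/\underline\sigma^2)$. This gives $E|S_Uy-\mu|^2\le R_0-\Delta\underline\sigma^2$. Put $e=\tilde Sy-\mu$. Convexity and the triangle inequality yield

$$E|e|^2\le R_0-\kappa\Delta\underline\sigma^2,\qquad E|(\tilde S-S)y|^2\le4\kappa^2R_0. \tag{A.5}$$

If $\Delta<2J\Lambda$, then $\kappa=1$ and $v=0$, and the theorem follows.

Otherwise put $\hat v=\sum_lt_lv^{(l)}$. The $v^{(l)}$ have disjoint supports, so $\hat v$ is the projection of $y-\tilde Sy=\varepsilon-e$ onto the box $\{\sum_ls_lv^{(l)}:0\le s_l\le1\}$. Hence

$$\langle\varepsilon-e-\hat v,\ w-\hat v\rangle\le0\quad\text{for all $w$ in the box}. \tag{A.6}$$

Let $\Pi$ be the orthogonal projection onto the span of the $v^{(l)}$. Taking $w=0$ gives

$$|\hat\mu-\mu|^2=|e+\hat v|^2\le|e|^2+2\langle\varepsilon,\hat v\rangle-|\hat v|^2\le|e|^2+|\Pi\varepsilon|^2. \tag{A.7}$$

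Each $v^{(l)}$ is supported on $T_l$ and is independent of the errors in $T_l$. Therefore, with $0/0=0$,

$$E|\Pi\varepsilon|^2=\sum_lE\frac{\langle\varepsilon,v^{(l)}\rangle^2}{|v^{(l)}|^2}\le J\max_i\sigma_i^2\le J\Lambda\underline\sigma^2. \tag{A.8}$$

Since $\kappa\Delta=2J\Lambda$, the theorem follows from (A.5), (A.7) and (A.8). ∎

**Proof of Theorem 2.2:** Work on $\mathcal D_n$ and put $R_n=B_n+V_n$. Then $R_n\ge ch^{-2}$, $|S\mu-\mu|^2\le CB_n$ and $R_0\le CR_n$. By Proposition 2.1, $\Delta\ge2J\Lambda$ for large $n$, and $\kappa\le CJh^{1/3}\to0$.

Put $\varphi(t)=t-\xi(t)$. Under $F$, each of $\xi$, $\varphi$ and $\xi\varphi$ has mean zero; for the last, use $\int t\xi\,dF=\int\xi^2dF=1/\mathcal I$. Put

$$v_*=-S\varphi(\varepsilon),\qquad \mu^*=Sy+v_*,\qquad e_*=\mu^*-\mu=(S\mu-\mu)+S\xi(\varepsilon).$$

Then $\mu_i^*=x_i^\top\beta^*(u_i)$.

*The pilot fit.* For $j\notin T_1$ write $r_j=\varepsilon_j+d_j$, where $d_j$ depends only on the errors in $T_1$. The pilot weights satisfy the first bound in (A.1) with $m/J$ in place of $m$. They are thus at most $CJ/m$, and their absolute sum is bounded. LL reproduces linear coefficients, so its smoothing bias is $O(h^2)$.

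Clipping at $\sqrt m$ changes the mean of a response by $O(m^{-1/2})$. A clipped response has variance at most $\sigma^2$ and fourth central moment at most $4m\sigma^2$. Hence

$$Ed_j^4\le C(J^3m^{-2}+h^8)\le C\delta^4,\qquad \delta^4:=n^{-1/6}/m .$$

Here we used $h^8\le n^{-1}=h^2/m\le\delta^4$. In particular, $n^{-1/2}\le\delta^2$.

*The score.* Let $\mathcal F$ be generated by the errors in $T_1\cup T_2$. There is an event $\mathcal E\in\mathcal F$ with $P(\mathcal E)\to1$ on which the following hold:

- $\sum_jd_j^4\le n\delta^4\log n$, by Markov's inequality.
- The average of $\varepsilon_j$ over $T_2$ is $\tilde O(n^{-1/2})$, by Chebyshev's inequality.
- For all $\psi\in\Psi_n$ and $g\in\{\psi,\psi',\psi^2\}$, the average of $g(r_j)-\int g(t+d_j)\,dF(t)$ over $T_2$ is $\tilde O(n^{-1/2})$. This follows from Hoeffding's inequality given the errors in $T_1$, and a union bound.

On $\mathcal E$, the criterion in Step 2 is uniformly within $\tilde O(\delta)$ of $Q(\psi)=\int(2\psi'-\psi^2)\,dF$. Hence $Q(\hat\psi)\to\mathcal I$ by (2.1). Also $\hat A=\int\hat\psi'\,dF+\tilde O(\delta)$.

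If $\mathcal I<\infty$, then $Q(\psi)=\mathcal I-\int(\psi-\mathcal I\xi)^2dF$. So $\hat\psi\to\mathcal I\xi$ in $L^2(F)$ and $\hat A\to\mathcal I$. If $\mathcal I=\infty$, then $\hat A\to\infty$ and eventually $\int\hat\psi^2dF\le2\int\hat\psi'\,dF$. In both cases $\hat A\ge c$, and $\chi(t)=t-\hat\psi(t)/\hat A$ tends to $\varphi$ in $L^2(F)$, uniformly on $\mathcal E$.

We have $\int\chi'\,dF=\tilde O(\delta)$, and $\chi',\chi''$ are $\tilde O(1)$. Taylor's formula gives

$$\int\chi(t+s)\,dF(t)=\int\chi\,dF+\tilde O(\delta^2+s^2).$$

Averaging over $s=d_j$, $j\in T_2$, shows that $\hat c=\int\chi\,dF+\tilde O(\delta^2)$. Thus, on $\mathcal E$,

$$\int\hat\varphi(t+s)\,dF(t)=\tilde O(\delta^2+s^2),\qquad \int(\hat\varphi-\varphi)^2dF=o(1). \tag{A.9}$$

*The correction.* Write

$$v-v_*=(S-S^\circ)\varphi(\varepsilon)-S^\circ\{\hat\varphi(r)-\varphi(\varepsilon)\}.$$

By (A.2), the first term has mean square at most $Ch^{-2}/J$. Given $\mathcal F$, the variables $\hat\varphi(r_j)-\varphi(\varepsilon_j)$, $j\notin T_1\cup T_2$, are independent. On $\mathcal E$, by (A.9), their means are $\tilde O(\delta^2+d_j^2)$ and their variances are $o(1)+\tilde O(d_j^2)$. By (A.2), the conditional mean square of the second term is at most

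$$\tilde O(n\delta^4)+\frac Cm\{o(n)+\tilde O(n\delta^2)\}=o(h^{-2}).$$

Put $\varrho=(\tilde S-S)y+v-v_*$. Together with (A.5), we obtain

$$E\{|v-v_*|^2+|\varrho|^2\}1_{\mathcal E}=o(R_n),\qquad E\{|v|^2+|e_*|^2\}1_{\mathcal E}\le CR_n. \tag{A.10}$$

*The step lengths.* Take $w=v$ in (A.6). Use $e+v=e_*+\varrho$ and $v-\hat v=\sum_l(1-t_l)v^{(l)}$. With $v_*^{(l)}$ the restriction of $v_*$ to $T_l$, this gives

$$|v-\hat v|^2\le\langle e_*+\varrho-\varepsilon,v-\hat v\rangle\le\sum_l|\langle e_*,v_*^{(l)}\rangle|+|e_*||v-v_*|+(|\varrho|+|\Pi\varepsilon|)|v| .$$

By (A.8), (A.10) and Cauchy–Schwarz, the last two terms have expectation $o(R_n)$ on $\mathcal E$.

In the sum over $l$, the deterministic part $S\mu-\mu$ of $e_*$ contributes at most $CJB_n^{1/2}=o(R_n)$ in expectation, because $\|S\|\le C$. The random part gives the forms $\xi(\varepsilon)^\top H_l\varphi(\varepsilon)$, where $H_l=S^\top\operatorname{diag}(1_{T_l})S$. Each off-diagonal part has $L^2$ norm at most $C\|H_l\|_F\le C/h$.

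Each diagonal part is a weighted sum of the i.i.d. integrable centred variables $\xi(\varepsilon_j)\varphi(\varepsilon_j)$, with weights at most $C/(mJ)$. Split these variables into a bounded centred part and a part small in $L^1$. This shows that the diagonal part has $L^1$ norm $o(n/(mJ))$, uniformly in $l$. Summing over $l$ gives $E|v-\hat v|^21_{\mathcal E}=o(R_n)$. Since $\hat\mu-\mu^*=\varrho+\hat v-v$, it follows that $E|\hat\mu-\mu^*|^21_{\mathcal E}=o(R_n)$.

On $\mathcal E^c$, use (A.7) to write

$$|\hat\mu-\mu^*|^2\le C\{B_n+|S\varepsilon|^2+|S\xi(\varepsilon)|^2+|(\tilde S-S)y|^2+|\Pi\varepsilon|^2\}.$$

In $S\varepsilon$ and $S\xi(\varepsilon)$, the columns in $T_1\cup T_2$ contribute mean square $O(h^{-2}/J)$, and the other columns are independent of $\mathcal E$. So the expectation over $\mathcal E^c$ is also $o(R_n)$. We conclude that

$$E|\hat\mu-\mu^*|^2=o(R_n). \tag{A.11}$$

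*The coefficients.* By (D2), $|x_i|\ge1$ and the orthogonality of least squares residuals, every $b\in\mathbb R^p$ satisfies

$$\sum_{u_i\in\mathcal C}|\hat\beta_i-\hat\beta^0(u_i)-b|^2\le C\sum_{u_i\in\mathcal C}(a_i-x_i^\top b)^2 .$$

Put $b(u)=\beta^*(u)-\hat\beta^0(u)=-\sum_jg_j(u)\varphi(\varepsilon_j)$, and take $b=b(u_{\mathcal C})$ at the centre $u_{\mathcal C}$ of the cell. We have $a_i-x_i^\top b(u_i)=\hat\mu_i-\mu_i^*$. The Lipschitz bound on $g_j$ gives $E|b(u_i)-b(u_{\mathcal C})|^2\le C/(mJ^2)$. Summing over the cells,

$$E\sum_i|\hat\beta_i-\beta^*(u_i)|^2\le CE|\hat\mu-\mu^*|^2+Ch^{-2}/J^2=o(R_n).$$

Finally, $E\sum_i|\beta^*(u_i)-\beta(u_i)|^2=B_n+V_n/\mathcal I$. The second assertion follows by Cauchy–Schwarz. ∎

**Proof of Proposition 3.1:** The matrix $W^{-1/2}SW^{1/2}$ is symmetric. In its eigenbasis, give the coordinates of $W^{-1/2}\mu$ independent centred normal priors. Use variance $\lambda/(1-\lambda)$ for each eigenvalue $\lambda<1$, and variance $\tau^2$ for the eigenvalue $1$.

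Under the marginal law of $y$, the posterior mean $\delta_\tau$ of $\mu$ satisfies $E|Sy-\delta_\tau|^2=O(\tau^{-2})$. Integrating the risk inequality gives $E|\delta-\delta_\tau|^2\le E|Sy-\delta_\tau|^2$. Hence $\tau E|\delta-Sy|^2\to0$ as $\tau\to\infty$. The marginal density multiplied by $\tau$ converges pointwise to a positive function, so Fatou's lemma gives the result. ∎

**Proof of Proposition 3.2:** Let $b\perp x_i$. Add $tb$ to $\beta(u_i)$ and keep the values at the other positions fixed. The law of the data is unchanged, and the risk difference is affine in $t$ with slope $-2Eb^\top\{\tilde\beta_i-\hat\beta^0(u_i)\}$. The difference is nonpositive for all $t$, so the slope is zero. This holds for every $\mu\in\mathbb R^n$, and completeness of the normal family gives the result. ∎

**Proof of Theorem 4.1:** Let $k\le2$ and fix $\alpha=0$. Under standard normal errors, $Z\sim N(\theta,I_k)$ is sufficient, and it is admissible for squared error loss [9]. Suppose that an estimator with risk at most $k$ differs from $Z$ on a set of positive measure. Its average with $Z$ then has risk below $k$. Conditioning this average on $Z$ contradicts admissibility.

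Now let $k\ge3$. Put $\lambda=\max_iP_{ii}$, $\eta=n^{-\gamma}$ and $\tau=n/(n-1)$. Until part (b), all bounds depend only on $\gamma$.

Condition on the unordered errors, so that $\varepsilon$ is a uniform permutation of a fixed vector. The estimators are unchanged when a constant is added to all responses, so we may centre $\varepsilon$. If the centred vector is zero, then $\hat\theta=Z=\theta$. Otherwise put

$$\zeta=X^\top\varepsilon=Z-\theta,\qquad \omega=|\varepsilon|^2/(|\varepsilon|^2+|\theta|^2).$$

By scale equivariance we may take $|\varepsilon|^2=n$. For a uniform permutation $b_\pi$ of any vector $b$, the vector $X^\top b_\pi$ has mean zero and covariance $\tau I_k$ times the empirical variance of $b$. In particular, $E|\zeta|^2=\tau k$.

*A permutation bound.* If $\sum_ic_i=0$ and $|b_i|\le B$, then

$$P\Big(\Big|\sum_ic_ib_{\pi(i)}\Big|>xB|c|\Big)\le2e^{-x^2/16}. \tag{A.12}$$

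To see this, pair up the indices, leaving one out if $n$ is odd. The sum of $(c_i-c_j)(b_{\pi(i)}-b_{\pi(j)})$ over the pairs is conditionally a Rademacher sum with variance at most $8B^2|c|^2$. Its average over all pairings is $\sum_ic_ib_{\pi(i)}$ multiplied by $\tau$ or by $1$. Jensen's inequality bounds the moment generating function, and (A.12) follows.

Apply (A.12) with $x=L^3$ to $(X\zeta)_i=\sum_jP_{ij}\varepsilon_j$, using $|P_{ij}|\le\lambda$. Apply it also to each entry of

$$H_\psi=X^\top\operatorname{diag}\{\psi'(\varepsilon_i)-A_\psi(\varepsilon)\}X .$$

In the second application the diagonal terms sum to zero, so the weights $X_{ia}X_{ib}$ may be centred. Also $\sum_{i,a,b}X_{ia}^2X_{ib}^2\le n\lambda^2\le\eta^2$. A union bound gives, for large $n$, an event $\mathcal G$ with $P(\mathcal G^c)\le e^{-L^4}$ on which

$$\max_i|(X\zeta)_i|=\tilde O(\eta),\qquad |\zeta|=\tilde O(\eta)\sqrt n,\qquad \max_{\psi\in\Psi_n}\|H_\psi\|=\tilde O(\eta). \tag{A.13}$$

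*The cost of adapting.* We have $r=\varepsilon-X\zeta$ and $|\hat s-1|\le|\zeta|^2/n$. Differentiating $s\mapsto s\psi(r/s)$ gives, on $\mathcal G$,

$$|\hat s\psi(r/\hat s)-\psi(r)|\le CL\sqrt n\,|\hat s-1|=\tilde O(\eta)|\zeta| .$$

The remainder in the linear expansion of $\psi(r)$ about $\varepsilon$ has norm at most $L|\zeta|\max_i|(X\zeta)_i|$. Hence, by (A.13),

$$\theta_\psi-\theta=Y_\psi+\tilde O(\eta)|\zeta|,\qquad Y_\psi=X^\top[\{1-A_\psi(\varepsilon)\}\varepsilon+\psi(\varepsilon)] .$$

The numbers $A_\psi(\varepsilon)$ and $V_\psi(\varepsilon)$ do not depend on the permutation and are $\tilde O(1)$. Thus $E|Y_\psi|^2=\tau kV_\psi(\varepsilon)$.

Let $\pi_\psi$ be the normalized weights in (4.1). Let $\bar\pi_\psi$ be the nonrandom weights obtained by replacing $\hat\omega$ and $r/\hat s$ with $\omega$ and $\varepsilon$. On $\mathcal G$ we have $|r/\hat s-\varepsilon|=\tilde O(\eta)\sqrt n$, so $V_\psi(r/\hat s)=V_\psi(\varepsilon)+\tilde O(\eta)$. Also

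$$|r|^2+|Z|^2=n+|\theta|^2+2\langle\zeta,\theta\rangle,$$

so $\hat\omega=\{1+\tilde O(\eta)\}\omega$. Therefore $\pi_\psi=\{1+\tilde O(\eta)\}\bar\pi_\psi$ on $\mathcal G$.

For every permutation, $\hat\omega\le n/(n+|Z|^2)\le4\omega$. Hence $\pi_\psi\le4\omega e^{L^3}$. Also $|\theta_\psi-\theta|\le(1+L)\sqrt n$. By convexity,

$$|\hat\theta_A-\theta|^2-|\zeta|^2\le\sum_\psi\pi_\psi(|\theta_\psi-\theta|^2-|\zeta|^2).$$

Taking expectations separately on $\mathcal G$ and $\mathcal G^c$ gives, for large $n$,

$$E|\hat\theta_A-\theta|^2-\tau k\le\tau k\sum_\psi\bar\pi_\psi\{V_\psi(\varepsilon)-1+\tilde O(\eta)\}+n^{-4}\omega. \tag{A.14}$$

The terms with $V_\psi(\varepsilon)\le1-1/(2L)$ are nonpositive for large $n$. There are at most $n$ other terms, and each has $\bar\pi_\psi\le\omega e^{-L^2/2}$. Consequently,

$$E|\hat\theta_A-\theta|^2\le\tau k+n^{-3}\omega. \tag{A.15}$$

*The reserve.* Write $d_i=z_i/(1-P_{ii})^2$. The equations $M_{ii}=1$ become

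$$z_i=1-\sum_{j\ne i}P_{ij}^2z_j/(1-P_{jj})^2 .$$

For large $n$, the coefficients in row $i$ sum to at most $2P_{ii}<1$. The right side is therefore a contraction of $[0,1]^n$. So $d$ exists, and $|d_i-1|\le CP_{ii}$.

Since $M_{ii}=1$ and $M\mathbf 1=0$, the sums of $M_{jl}$ over each pattern of coincidences among $i,j,l$ do not depend on $i$. By exchangeability, neither does $E(\varepsilon_i\,\varepsilon^\top M\varepsilon)$. As $X^\top\mathbf 1=0$ and $a=\varepsilon^\top M\varepsilon$, we obtain $E(a\zeta)=0$.

For this calculation only, rescale to $|\varepsilon|=1$. Then $|\zeta|\le1$, $E\zeta\zeta^\top=I_k/(n-1)$ and $\omega=1/(1+|\theta|^2)$. Put $\Xi=\sum_iP_{ii}r_i^2$. We have

$$\Xi\le\lambda,\qquad E\Xi\le\frac{k+1}{n-1},\qquad |a-1|\le|\zeta|^2+C\Xi,\qquad 0\le a\le1+C\lambda .$$

By (A.13), $E|\zeta|^3=o(k/n)$. By Cauchy–Schwarz, $E|\zeta|\Xi\le C\sqrt\lambda\,k/n$.

Put $\Phi(z)=z/(1+|z|^2)$ and $Y=aZ/(a+|Z|^2)$, with $Y=0$ if $a=0$. For $|z-\theta|\le1$,

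$$(1+|z|^2)^{-1}\le\omega(1+|z-\theta|)^2\le4\omega .$$

Hence the first two derivatives of $\Phi$ are $O(\omega)$ on this ball, and

$$|Y-a\Phi(Z)|=\frac{a|Z|\,|1-a|}{(a+|Z|^2)(1+|Z|^2)}\le C\omega|1-a| .$$

Taylor's formula now gives

$$\langle\zeta,Y\rangle=\langle a\zeta,\Phi(\theta)\rangle+\langle\zeta,\Phi'(\theta)\zeta\rangle+O(\omega)(|\zeta|^3+|\zeta|\Xi).$$

The first term has mean zero, and $\operatorname{tr}\Phi'(\theta)\ge(k-2)\omega$. Put $c_n=(k-2)/(n-1)$. Since $k\le3(k-2)$, we get $E\langle\zeta,Y\rangle\ge\{1-o(1)\}c_n\omega$. Moreover,

$$E|Y|^2\le E\frac{a^2}{a+|Z|^2}\le(1+C\lambda)^2\omega\,E(1+|\zeta|)^2=\{1+o(1)\}\omega .$$

Thus $\hat\theta_S=Z-c_nY$ improves on $Z$ by at least $c_n^2\omega/2$ for large $n$. On the scale $|\varepsilon|^2=n$, this gives

$$E|\hat\theta_S-\theta|^2\le\tau k-\omega/(2n). \tag{A.16}$$

*Part (a).* By (A.15), (A.16) and convexity, the conditional risk of $\hat\theta$ is at most

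$$\tau k+n^{-3}\omega-\omega/(2n^2)<\tau k .$$

This holds whenever the errors are not all equal, an event of positive probability. Integrating over the unordered errors proves (a).

*Part (b).* Return to the original scale. Let $s^2$ be the empirical variance of the errors, and let $z$ be the centred errors divided by $s$. Since $|\theta|\le n$, we have $\log(1/\omega)=O_P(L)$.

The weights $\bar\pi$ are proportional to $\exp(-L^3\cdot\text{value})$. The value is $V_\psi(z)$ for $\theta_\psi$, and it is $1-L^{-1}+L^{-3}\log\omega=1-o_P(1)$ for $Z$. The entropy of these weights is at most $\log(n+1)$, so the weighted mean of the values exceeds their minimum by at most $L^{-3}\log(n+1)$. By (A.14) and (A.16), the conditional risk divided by $k$ is therefore at most

$$s^2\Big\{\min_{\psi\in\Psi_n}V_\psi(z)+o_P(1)\Big\}.$$

For fixed $\psi$, $V_\psi(z)$ converges in probability to the variance of $\{1-E\psi'(\varepsilon_1/\sigma)\}\varepsilon_1/\sigma+\psi(\varepsilon_1/\sigma)$. By (2.1), applied to $\varepsilon_1/\sigma$, there are $\psi\in C_c^1$ with $E\psi'(\varepsilon_1/\sigma)=1$ and $E\psi(\varepsilon_1/\sigma)^2$ arbitrarily close to $1/(\sigma^2\mathcal I)$. Since the sequence $\psi_1,\psi_2,\dots$ is dense, the conditional risk divided by $k$ is at most $1/\mathcal I+o_P(1)$.

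By the proof of (a), it is also at most $\tau s^2$, which is uniformly integrable. Taking expectations proves (b). ∎
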